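\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wt}{wt}

\title{Identifiability of Dynamical Networks under One Rewired Edge:\\ The Best Topologies Need $\Theta(\sqrt{\log n})$ Measured Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns networks of proper transfer functions in which every node is excited, some nodes are measured, and the graph is known. Existing graph conditions show that a fixed number of measured nodes can make arbitrarily large networks identifiable \emph{for all} admissible network matrices. We prove that this is no longer possible if the measured nodes must be chosen before one edge is rewired. If a network on $n$ nodes stays identifiable whenever at most one edge is deleted and at most one is added, then at least $\frac17\sqrt{\log_2 n}$ nodes are measured, whatever its topology. An explicit network attains this order. Feedback is needed to attain it, since the optimum over acyclic networks is $\Theta(\log n)$. In contrast, there are arbitrarily large networks for which a constant number of measured nodes suffices if the edge can only be deleted, if it can only be added, or if only generic identifiability is required.
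\end{abstract}

\section{Introduction}
Many interconnected systems can be modelled by a directed graph whose nodes carry scalar signals and whose edges carry transfer functions \cite{VdH}. Such a network is called identifiable if measured data determine these transfer functions. We consider the setting in which all nodes are excited, the graph is known, and a set $\C$ of nodes is measured.

For a fixed graph this setting is well understood. Hendrickx, Gevers and Bazanella \cite{HGB} characterized \emph{generic} identifiability by vertex-disjoint paths. Van Waarde, Tesi and Camlibel \cite{vW18} asked for identifiability \emph{for all} network matrices, and showed that constrained vertex-disjoint paths guarantee it. They later found a necessary and sufficient condition \cite{vW20}. These conditions are met by arbitrarily large networks with only one or two measured nodes.

We ask how far such guarantees can be strengthened to cover a change of topology. Sensors are often installed once, while links are later removed or rerouted. We therefore require that the same set $\C$ works after at most one edge is deleted and at most one is added. The new graph is revealed to the experimenter, so the change need not be detected.

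Our main result determines, up to a constant factor, the least number of measured nodes with which \emph{any} network on $n$ nodes meets this requirement. It is the first row of the following table. The other rows show which assumptions are responsible for it.
\begin{center}
\begin{tabular}{lllll}
\hline
Identifiability & Allowed change & Original graph & Least $|\C|$ & Reference\\
\hline
for all matrices & deletion and addition & arbitrary & $\Theta(\sqrt{\log n})$ & Corollary \ref{cor:main}\\
for all matrices & deletion and addition & acyclic & $\Theta(\log n)$ & Proposition \ref{prop:dag}\\
for all matrices & deletion only & arbitrary & at most $1$ & Proposition \ref{prop:const}\\
for all matrices & addition only & arbitrary & at most $5$ & Proposition \ref{prop:const}\\
generic & deletion and addition & arbitrary & at most $7$ & Proposition \ref{prop:const}\\
\hline
\end{tabular}
\end{center}
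The lower bound concerns identifiability itself. It therefore limits every sufficient condition, including any refinement of constrained vertex-disjoint paths. We are not aware of an earlier bound for this problem that grows with $n$.

The closest work on edge perturbations concerns strong structural controllability and zero forcing \cite{MHM,AKWY,Abbas}. The obstructions to zero forcing, known as forts \cite{BFH}, resemble the obstructions used below. Ours must in addition be reachable from the out-neighbours of a single node. In acyclic graphs a parity argument produces such sets and gives a logarithmic bound. Our construction shows that this bound is false in the presence of cycles. The general lower bound instead counts minimum cuts, and one of its steps adapts the enumeration of important separators \cite{Marx,CLL,CHM}.

Section \ref{sec:prelim} fixes notation and Section \ref{sec:problem} states the problem. The results are proved in Section \ref{sec:results}, and Section \ref{sec:concl} concludes.

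\section{Preliminaries}\label{sec:prelim}
Logarithms are to base $2$. We abbreviate $X\cup\{y\}$ and $X\setminus\{y\}$ by $X+y$ and $X-y$. The submatrix of $A$ with rows $M$ and columns $N$ is $A_{M,N}$. The rank of a rational matrix is taken over the field $\mathbb{R}(z)$.

\subsection{Graph theory}
Let $\G=(\V,\E)$ be a directed graph on $n$ nodes without self-loops. The edge $(i,j)$ has \emph{tail} $i$ and \emph{head} $j$, and $\N_i$ is the set of out-neighbours of $i$. Paths have distinct nodes and may have length zero. A set $U$ is \emph{linked} to $W$ if there are $|U|$ vertex-disjoint paths from $U$ to $W$.

The \emph{boundary} of $X\subseteq\V$ is $\partial X:=\bigl(\bigcup_{i\in X}\N_i\bigr)\setminus X$. A node $x\in\partial X$ with exactly one in-neighbour $y$ in $X$ is a \emph{unique neighbour} of $X$, and is said to be \emph{attached} to $y$. For $A\subseteq X$, let $X[A]$ be the set of nodes reachable from $A$ by a path inside $X$. We write $X[v]$ for $X[\{v\}]$. If $X[A]=X$, then $X$ is \emph{generated} by $A$.

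We will use three elementary facts:
\begin{gather}
\partial(X[A])\subseteq\partial X,\label{eq:reach}\\
\partial(X-y)\subseteq\bigl(\partial X\setminus\{\text{unique neighbours attached to }y\}\bigr)+y\qquad(y\in X),\label{eq:remove}\\
|\partial(X\cap Y)|+|\partial(X\cup Y)|\le|\partial X|+|\partial Y|.\label{eq:submod}
\end{gather}
The last one holds because $|\partial X|=|X\cup\partial X|-|X|$ and the first term is submodular.

\section{Problem statement and motivation}\label{sec:problem}
We use the model of \cite{vW18}:
\[
\mathbf{w}(t)=G(q)\mathbf{w}(t)+\mathbf{r}(t)+\mathbf{v}(t),\qquad \mathbf{y}(t)=C\mathbf{w}(t).
\]
Here $q$ is the shift operator, $\mathbf{r}$ is a known excitation, $\mathbf{v}$ is a disturbance, and $C$ selects the node signals indexed by $\C\subseteq\V$. The network matrix $G(z)$ is \emph{admissible} for $\G$ if:
\begin{itemize}
\item[\textbf{P1.}] its entries are proper real rational functions;
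\item[\textbf{P2.}] $G_{ji}\neq0$ exactly when $(i,j)\in\E$;
\item[\textbf{P3.}] all principal minors of $I-G(\infty)$ are nonzero.
\end{itemize}
Put $T:=(I-G)^{-1}$. The data determine $CT$.

\begin{defn}[\cite{vW18}]
The pair $(i,\N_i)$ is \emph{identifiable} from $\C$ if any two admissible matrices with the same $CT$ have the same $i$-th column. The graph $\G$ is \emph{identifiable} from $\C$ if this holds for every $i\in\V$.
\end{defn}

A set of vertex-disjoint paths is \emph{constrained} if no other such set has the same starting nodes and the same end nodes. The main theorem of \cite{vW18} states that $(i,\N_i)$ is identifiable if there is a constrained set of $|\N_i|$ paths from $\N_i$ to $\C$.

\begin{exmp}\label{ex:track}
A \emph{track} of length $L$ consists of unmeasured \emph{track nodes} at positions $1,\dots,L$ and measured \emph{end nodes} at positions $0$ and $L+1$. Each track node $t$ has edges to $t-1$ and $t+1$. The paths from $i-1$ to $0$ and from $i+1$ to $L+1$ form a constrained set. Hence a track of any length is identifiable from two nodes.

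Now delete an edge $(\alpha,\alpha-1)$. For a track node $i>\alpha$, all paths from $\N_i$ to $\C$ pass through $i+1$, and identifiability is lost.
\end{exmp}

One might expect that a graph with more redundant paths, and a larger but fixed number of measured nodes, would tolerate any such small change. The next definition makes the question precise.

\begin{defn}
A \emph{rewiring} of $\G$ is a graph on $\V$, without self-loops, obtained by deleting at most one edge and adding at most one edge. We call $\G$ \emph{robustly identifiable} from $\C$ if every rewiring of $\G$ is identifiable from $\C$. The least $|\C|$ over all such pairs $(\G,\C)$ with $n$ nodes is denoted by $\mu(n)$.
\end{defn}

Only network matrices on the \emph{same} rewiring have to be distinguished. A lower bound on $\mu(n)$ therefore also applies when the rewiring is unknown. Our goal is to find the order of growth of $\mu(n)$.

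\section{Main results}\label{sec:results}
Section \ref{sec:obst} translates the problem into graph theory. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} gives the matching construction. The variants in the table are treated in Section \ref{sec:variants}.

\subsection{Obstructions to identifiability}\label{sec:obst}
An \emph{obstruction} for node $i$ is a nonempty set $S\subseteq\V\setminus\C$ that is generated by $S\cap\N_i$ and whose unique neighbours all lie in $\N_i$. The following lemma is a static form of the graph simplification criterion of \cite{vW20}. We include a proof for completeness.

\begin{lem}\label{lem:obst}
The pair $(i,\N_i)$ is identifiable from $\C$ if and only if there is no obstruction for $i$.
\end{lem}

\begin{proof}
By \cite[Lemma 5]{vW18}, $(i,\N_i)$ is identifiable if and only if $\rank T_{\C,\N_i}=|\N_i|$ for all admissible $G$. This rank condition fails at $G$ exactly when there is a nonzero rational vector $\xi$ that vanishes on $\C$ and for which $(I-G)\xi$ vanishes outside $\N_i$.

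Given such a $\xi$, let $S$ be its support. If a unique neighbour $x$ is attached to $y$, then $((I-G)\xi)_x=-G_{xy}\xi_y\ne0$, so $x\in\N_i$. The set $K:=S\setminus S[S\cap\N_i]$ misses $\N_i$ and receives no edge from $S\setminus K$. Hence $(I-G_{K,K})\xi_K=0$, and P3 forces $K=\emptyset$. So $S$ is an obstruction.

Conversely, let $S$ be an obstruction and let $\xi$ be its indicator vector. Consider a node $x\notin\N_i$ with $d$ in-neighbours in $S$. If $x\in S$, then $d\ge1$, and we give each of these $d$ edges the weight $1/d$. If $x\in\partial S$, then $d\geq2$, and we give them the weights $1/z,\dots,1/z,-(d-1)/z$. All other edges get the weight $1/z$. Then $(I-G)\xi$ vanishes outside $\N_i$, and P1 and P2 hold.

The nonnegative matrix $G(\infty)$ describes a random walk that follows the edges inside $S$ backwards and is killed outside $S\setminus\N_i$. Since $S\cap\N_i$ generates $S$, the walk is killed almost surely. Thus the powers of $G(\infty)$ tend to zero, and so do the powers of its principal submatrices. This gives P3.
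\end{proof}

The lower bound uses robust identifiability only through the following property.

\begin{lem}\label{lem:expand}
Let $\G$ be robustly identifiable from $\C$, and let $S\subseteq\V\setminus\C$ with $|S|\ge2$. If $S$ is generated by one node, it has at least three unique neighbours. If $S$ is generated by two nodes, it has at least two.
\end{lem}

\begin{proof}
Suppose not. If $S$ has a unique neighbour, choose one and delete the edge from $S$ to it. If $S$ is generated by $i$ and has a second unique neighbour $x$, add the edge $(i,x)$ unless it is present. If instead $S$ is generated by $\{i,j\}$, add $(i,j)$ unless it is present.

In the resulting rewiring, $S$ is generated by $i$, and all its unique neighbours are out-neighbours of $i$. If $i$ has an in-neighbour in $S$, then $S$ is an obstruction for $i$. Otherwise $S-i$ is one. Both cases contradict Lemma \ref{lem:obst}.
\end{proof}

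For the constructions we need a statement in the other direction. Given $i$ and $S$, a \emph{witness} is a unique neighbour of $S$ that is not in $\N_i$. Here and in items (a)--(c) below, all graph notions refer to the original graph $\G$.

\begin{lem}\label{lem:witness}
Suppose that a rewiring of $\G$ is not identifiable from $\C$. Then there are nodes $i,w$ and a nonempty set $S\subseteq\V\setminus\C$ such that:
\begin{itemize}
\item[(a)] $S$ is generated by $S\cap(\N_i+w)$;
\item[(b)] $S\ne\{i\}$;
\item[(c)] every witness is $w$ or the head of the deleted edge.
\end{itemize}
In particular, there are at most two witnesses, and at most one if $w\in S$.
\end{lem}

\begin{proof}
Let $S$ be an obstruction for some $i$ in the rewiring. Let $w$ be the head of the added edge, or any node if no edge was added. A path that uses the added edge can be started at $w$ instead, which gives (a). Since $S$ contains an out-neighbour of $i$ in the rewiring, (b) holds. Every node other than the two in (c) has the same in-neighbours in both graphs, so it cannot be a witness.
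\end{proof}

\subsection{A lower bound for every topology}\label{sec:lower}
In this subsection $\G$ is robustly identifiable from $\C$. Define
\[
m(b):=\max\{|\Omega| : \Omega\subseteq\V\setminus\C,\ |\partial\Omega|\le b\}.
\]
We will prove by induction that $m(b)\le2^{43b^2}$. Lemmas \ref{lem:cuts} and \ref{lem:types} show that the relevant cuts around a node use only $2^{O(b)}$ nodes. Lemma \ref{lem:rec} then shows that lowering the boundary size by $j$ costs only a factor $2^{O(bj)}$.

Fix $\Omega\subseteq\V\setminus\C$, put $W:=\partial\Omega$ and $b:=|W|$, and assume $b\ge1$. We discard all edges with tail outside $\Omega$. This affects neither the boundaries nor the unique neighbours of subsets of $\Omega$. For $B\subseteq\Omega$ let
\[
\lambda(B):=\min\{|\partial X| : B\subseteq X\subseteq\Omega\}\le b.
\]
A set $X$ attaining the minimum is \emph{$B$-tight}. By \eqref{eq:submod}, the $B$-tight sets are closed under union and intersection. We call $X$ \emph{tight} if it is $X$-tight. Every $B$-tight set is tight.

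By Menger's theorem, $X$ is tight if and only if $\partial X$ is linked to $W$. The linking paths avoid $X$, since a path can leave $X$ only through one of the starting nodes. Each of them meets $\partial X'$ whenever $X\subseteq X'\subseteq\Omega$. Counting boundary nodes gives the following fact.
\begin{itemize}
\item[(F)] Let $X$ be tight, let $X\subseteq X'\subseteq\Omega$, and suppose $|\partial X'|=|\partial X|$. Fix paths linking $\partial X$ to $W$. Then $\partial X'$ consists of exactly one node from each path, and the nodes of that path lying in $X'$ are precisely those before this node.
\end{itemize}

\begin{lem}\label{lem:cuts}
For each $B\subseteq\Omega$, at most $2^{9b}$ nodes lie in the boundary of some $B$-tight set.
\end{lem}

\begin{proof}
Link the boundary of the smallest $B$-tight set to $W$ by $\lambda(B)\le b$ paths. By (F), all nodes to be counted lie on these paths. Fix one path $P$, and call its nodes that are to be counted \emph{marked}. Since $26b^2\le32^b$, it suffices to show that $P$ has at most $26b\cdot16^b$ marked nodes. We may assume that $P$ has more than one node.

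A \emph{segment} is a nonempty set of consecutive nodes of $P$ contained in $\Omega$. Its \emph{weight} $\wt$ is its number of marked nodes. A \emph{run} of $X\subseteq\Omega$ is a maximal segment contained in $X$. Each run is followed on $P$ by a node of $\partial X$.

\emph{Step 1: early runs have small cuts.} Let $J$ be the $k$-th run of $X$, counted from the end of $P$, and suppose $\wt(J)\ge2$. Let $a$ be the last marked node of $J$, and let $J^-$ be the part of $J$ before $a$. We claim that
\begin{equation}\label{eq:run}
\lambda(J^-)\le|\partial X|+1-k.
\end{equation}
Take a $B$-tight set $R$ with $a\in\partial R$. By (F), it contains exactly those nodes of $P$ that precede $a$. Hence $\partial(X\cup R)$ contains the $k$ nodes that follow the last $k$ runs of $X$. It also meets each of the other $|\partial R|-1$ linking paths. By \eqref{eq:submod}, $|\partial(X\cap R)|\le|\partial X|+1-k$. Since $J^-\subseteq X\cap R$, this proves \eqref{eq:run}.

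\emph{Step 2: an extremal segment.} Choose a segment $J_0$ maximizing $\wt(J_0)16^{-\lambda(J_0)}$, and put $\omega:=\wt(J_0)$ and $g:=\lambda(J_0)$. Every segment $J$ satisfies
\begin{equation}\label{eq:extremal}
\wt(J)\le\omega\,16^{\lambda(J)-g}.
\end{equation}
So $P$ has at most $1+16^b\omega$ marked nodes, and we are done if $\omega<26b$. Suppose that $\omega\ge26b$, and put $\ell:=b+\omega/15$.

A set $X$ with $|\partial X|\le g$ has at most $b$ runs. By \eqref{eq:run} and \eqref{eq:extremal}, its $k$-th run from the end has weight at most $1+\omega16^{1-k}$. Summing over $k\ge2$ yields:
\begin{equation}\label{eq:light}
\text{if $|\partial X|\le g$, the runs of $X$ other than the last have total weight at most $\ell$.}
\end{equation}

Since $\omega/4-1\ge2\ell$, we can split $J_0$ into segments $J_1,J_2,J_3,J_4$, in this order along $P$, each of weight greater than $2\ell$. As $2\ell>\omega/16$, inequality \eqref{eq:extremal} and the monotonicity of $\lambda$ give $\lambda(J_3)=\lambda(J_4)=g$. In particular, every $J_0$-tight set is $J_4$-tight. So for each marked $a\in J_1$ there is a smallest $J_4$-tight set $S_a$ containing $a$.

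\emph{Step 3: some $S_a$ contains $J_3$.} Fix a marked $y\in J_2$ and consider the marked $a\in J_1$ with $y\notin S_a$. If there are any, the union of their sets $S_a$ is $J_4$-tight and misses $y$. None of these nodes $a$ lies in its last run, so by \eqref{eq:light} there are at most $\ell<\wt(J_1)/2$ of them.

By averaging, some $S:=S_a$ therefore contains more than $\wt(J_2)/2>\ell$ marked nodes of $J_2$. If $S$ missed a node of $J_3$, these would all lie outside its last run, contrary to \eqref{eq:light}. Hence $J_3\cup J_4\subseteq S$.

\emph{Step 4: $S$ has too few unique neighbours.} Let $r$ be the first node of $J_4$. By \eqref{eq:reach} and minimality, $S$ is generated by $\{r,a\}$. Suppose a unique neighbour of $S$ is attached to $y$. By \eqref{eq:remove}, $|\partial(S-y)|\le g$. The set $S-y$ contains $J_3$ or $J_4$, so equality holds, and no second unique neighbour is attached to $y$.

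Minimality of $S$ gives $y\in J_4+a$. If $y\in J_4$, then $y$ is the last node of $J_4$, since otherwise $J_3$ would lie outside the last run of $S-y$, contrary to \eqref{eq:light}. So $S$ has at most two unique neighbours. By Lemma \ref{lem:expand} it has exactly two, and hence one of them is attached to $a$.

Finally, $S[r]$ contains $J_4$, so \eqref{eq:reach} gives $\partial(S[r])=\partial S$. This boundary contains the unique neighbour attached to $a$, which forces $a\in S[r]$. Thus $S$ is generated by $r$ alone and has only two unique neighbours. This contradicts Lemma \ref{lem:expand}.
\end{proof}

The next lemma holds in every directed graph, whether or not it is robustly identifiable. Its proof follows the branching argument for important separators \cite{Marx,CLL,CHM}.

\begin{lem}\label{lem:types}
For each $v\in\Omega$ there is a family $\mathcal{B}(v)$ of at most $4^b$ subsets of $\Omega$ such that every tight set generated by $v$ is $B$-tight for some $B\in\mathcal{B}(v)$.
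\end{lem}

\begin{proof}
Fix an ordering of the nodes. Given a tight set $X$ generated by $v$, we maintain a set $B\subseteq X$ and a set $D$ disjoint from $X$, starting from $B=\{v\}$ and $D=\emptyset$. If $R$ is $B$-tight, then so is $X\cap R$, by \eqref{eq:submod} and $|\partial(X\cup R)|\ge|\partial X|$. Hence there is a largest $B$-tight set $Z$ disjoint from $D$. It depends only on $B$ and $D$.

If $\partial Z\subseteq D$, stop. Otherwise take the first node $a$ of $\partial Z\setminus D$ and ask whether $a\in X$. Add $a$ to $B$ if the answer is yes, and to $D$ if it is no. Then repeat.

A negative answer leaves $Z$ unchanged. A positive answer increases $\lambda(B)$, since otherwise the new set $Z'$ would contradict the maximality of $Z$. Moreover, $|\partial(Z\cap Z')|\ge|\partial Z|$ and \eqref{eq:submod} give $|\partial(Z\cup Z')|\le|\partial Z'|$, so $Z\subseteq Z'$. Thus $D\subseteq\partial Z$ throughout. There are therefore at most $b$ answers of each kind. The answers determine the final $B$, so it takes at most $2^{2b}$ values.

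On termination $\partial Z$ misses $X$. Since $X$ is generated by $v\in Z$, we have $X\subseteq Z$. Tightness of $X$ gives $|\partial X|\le|\partial Z|=\lambda(B)$, so $X$ is $B$-tight.
\end{proof}

For $v\in\Omega$, let $\Gamma(v)$ consist of $v$, the nodes of $W$, and all boundary nodes of tight sets generated by $v$. The last two lemmas give
\begin{equation}\label{eq:gamma}
|\Gamma(v)|\le1+b+2^{11b}<2^{12b}.
\end{equation}
We need two observations about a tight set $X$ and a node $v\in X$.
\begin{itemize}
\item[(G1)] $X[A]$ is tight for every $A\subseteq X$. In particular, $\partial(X[v])\subseteq\Gamma(v)$.
\item[(G2)] If a unique neighbour $x$ of $X$ is attached to $y$, then $X-y$ is tight. If moreover $y\in X[v]$, then $y\in\Gamma(v)$.
\end{itemize}
Indeed, (G1) follows from \eqref{eq:reach}, because subsets of linked sets are linked. For (G2), prepend the edge $(y,x)$ to the linking path that starts at $x$, and use \eqref{eq:remove}. If $y\in X[v]-v$, then $y\in\partial((X-y)[v])$, and (G1) applies.

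\begin{lem}\label{lem:rec}
We have
\[
\frac{|\Omega|-1}{2}\le2^{12b}+\sum_{j=1}^{b}2^{40bj}\,m(b-j).
\]
\end{lem}

\begin{proof}
For each pair of distinct nodes of $\Omega$ we will \emph{charge} one of them to the other. It suffices to show that the right-hand side bounds the number of nodes charged to any $v$. If $u\in\Gamma(v)$, we charge $u$ to $v$. By \eqref{eq:gamma}, this accounts for the first term.

\emph{Step 1: charging the remaining pairs.} Let $u\notin\Gamma(v)$ and $v\notin\Gamma(u)$, and put $\Gamma:=\Gamma(u)\cap\Gamma(v)$. Call a set $X$ \emph{shared} if it is tight, is generated by $\{u,v\}$, and satisfies $\partial X\subseteq\Gamma$. Call it \emph{critical} if, in addition, it has a unique neighbour $x$ attached to a node $y\notin\Gamma$.

Critical sets exist. To see this, note that $\Omega[\{u,v\}]$ is shared, and take a minimal shared set $X$. By Lemma \ref{lem:expand}, it has a unique neighbour, attached to some $y$. If $y\in\Gamma$, then $y\notin\{u,v\}$, and $(X-y)[\{u,v\}]$ is a smaller shared set by \eqref{eq:reach}, \eqref{eq:remove}, (G1) and (G2). So $y\notin\Gamma$.

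For the pair $\{u,v\}$, fix an inclusion-\emph{maximal} critical set $X$, together with $x$ and $y$. Let
\[
Y:=\partial X\setminus\bigl(\partial(X[u])\cap\partial(X[v])\bigr),\qquad c:=|Y|.
\]
By (G2), $y$ does not lie in both $X[u]$ and $X[v]$. Hence $x\in Y$ and $1\le c\le b$. Each node of $Y$ is absent from one of the two boundaries, so we can name the two nodes such that
\begin{equation}\label{eq:drop}
|\partial(X[u])|\le b-\lceil c/2\rceil.
\end{equation}
We then charge $u$ to $v$.

\emph{Step 2: the record of a charge.} Fix $v$, and let $u$ be charged to $v$ in Step 1. Add to $\Omega$ an auxiliary node $v^*$ with edges to $v$ and to all nodes of $Y$. The enlarged graph depends only on $v$ and $Y$. Its set $W$ is unchanged, and since $v^*$ has no incoming edges, so is the linkedness of sets of original nodes.

The set $X[v]+v^*$ is generated by $v^*$ and has boundary $\partial(X[v])\cup Y=\partial X$, so it is tight. By Lemma \ref{lem:types} in the enlarged graph, it is $B$-tight for some $B\in\mathcal{B}(v^*)$. The \emph{record} of $u$ consists of
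\[
Y,\qquad x,\qquad B,\qquad Y\cap\partial(X[u]),\qquad\text{and $y$ if $y\in X[v]$ (otherwise a blank).}
\]
We have $Y\subseteq\Gamma(v)$, and a recorded $y$ lies in $\Gamma(v)$ by (G2). So the number of records with $|Y|=c$ is at most
\begin{equation}\label{eq:records}
2^{12bc}\cdot4^b\cdot2^b\cdot2^{12b}=2^{12bc+15b}.
\end{equation}

\emph{Step 3: the record determines $\partial X$.} Let $u'$ be charged to $v$ with the same record and with critical set $X'$. We show that $X'':=X\cup X'[v]$ is critical for the pair $\{u,v\}$. It is clearly generated by $\{u,v\}$.

The set $X+v^*$ contains $X[v]+v^*$ and has the same boundary, so it is $B$-tight. So is $X'[v]+v^*$, and hence so is their union $X''+v^*$. Since $Y\subseteq\partial X\cap\partial X'$, we have $Y\subseteq\partial X''$, and thus $\partial(X''+v^*)=\partial X''$. It follows that $X''$ is tight and $|\partial X''|=|\partial X|$.

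The records agree, so $x$ has no in-neighbour in $X'[v]$ other than possibly $y$. Thus $x$ is a unique neighbour of $X''$ attached to $y\notin\Gamma$.

It remains to check that each $a\in\partial X''\setminus\partial X$ lies in $\Gamma$. First, $a\in\partial(X'[v])\subseteq\Gamma(v)$. Second, by (F) there is a path from some $a_0\in\partial X\cap X''$ to $a$ whose nodes other than $a$ lie in $X''$. As $Y$ misses $X''$, we have $a_0\notin Y$, so $a_0\in\partial(X[u])$. Therefore $a\in\partial(X''[u])\subseteq\Gamma(u)$, by (G1).

So $X''$ is critical. Maximality of $X$ gives $X'[v]\subseteq X$, and hence $X'[v]\subseteq X[v]$. Exchanging $u$ and $u'$ gives $X'[v]=X[v]$. Consequently $\partial X=\partial(X[v])\cup Y=\partial X'$.

\emph{Step 4: counting.} By Step 3, the record determines
\[
\partial(X[u])=(\partial X\setminus Y)\cup\bigl(Y\cap\partial(X[u])\bigr).
\]
The union of the sets $X[u]$, over all $u$ with a given record, has its boundary inside this set. By \eqref{eq:drop}, at most $m(b-\lceil c/2\rceil)$ nodes $u$ have that record. By \eqref{eq:records}, the number of records with $\lceil c/2\rceil=j$ is at most $2\cdot2^{24bj+15b}\le2^{40bj}$. This proves the lemma.
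\end{proof}

\begin{thm}\label{thm:lower}
If a directed graph on $n$ nodes is robustly identifiable from a set of $p$ nodes, then
\[
n\le p+2^{43p^2}.
\]
\end{thm}

\begin{proof}
We prove $m(b)\le2^{43b^2}$ by induction. Two nodes of a set with empty boundary would generate a set without unique neighbours, so $m(0)\le1$ by Lemma \ref{lem:expand}. Now let $|\partial\Omega|=b\ge1$. Since $(b-j)^2\le b^2-bj$ for $1\le j\le b$, Lemma \ref{lem:rec} gives
\[
|\Omega|\le1+2^{12b+1}+2\cdot2^{43b^2}\sum_{j\ge1}2^{-3bj}\le1+2^{12b+1}+\tfrac27\,2^{43b^2}\le2^{43b^2}.
\]
Finally, $\partial(\V\setminus\C)\subseteq\C$, so $n-p\le m(p)$.
\end{proof}

\subsection{A matching construction}\label{sec:upper}
We combine many copies of the track of Example \ref{ex:track}. A track of length $2^h$ can be protected by $O(h)$ extra measured nodes, and all tracks can share these nodes. Each further track then costs only its two end nodes, but offers $2^h$ positions at which other nodes can be attached.

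Let $h\ge1$ and $L:=2^h$. The network has three parts.
\begin{itemize}
\item \emph{Tracks.} There are $3h$ disjoint tracks of length $L$.
\item \emph{Observers.} Position $t\in\{1,\dots,L\}$ has the colour $(t\bmod3,\ \nu(\lceil t/3\rceil))$, where $\nu(k)$ is the exponent of $2$ in $k$. The second entry lies in $\{0,\dots,h-1\}$. For each of these $3h$ possible colours there are two measured nodes, called observers. Every track node has edges to the two observers of its colour.
\item \emph{Sources.} Take any set of words $a\in\{1,\dots,L\}^h$. For each word there is an unmeasured node, called a source, with edges to position $a_s$ on tracks $3s-2$, $3s-1$ and $3s$, for $s=1,\dots,h$.
\end{itemize}
The set $\C$ consists of the $6h$ end nodes and the $6h$ observers.

Among finitely many consecutive positive integers, exactly one has the largest value of $\nu$. This is the standard conflict-free colouring of intervals; see \cite{ELRS}.

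\begin{thm}\label{thm:upper}
This network is robustly identifiable from its $12h$ measured nodes.
\end{thm}

\begin{proof}
Suppose not, and take $i,w,S$ from Lemma \ref{lem:witness}. Sources have no incoming edges, so by (a) the only source that can lie in $S$ is $w$. If $S$ meets a track, with smallest position $\alpha$ and largest position $\beta$, we call the nodes at $\alpha-1$ and $\beta+1$ the \emph{flanks} on that track. A flank has exactly one in-neighbour among the track nodes of $S$.

\emph{Case 1: $w$ is a source in $S$ and $w\ne i$.} There are two tracks that do not contain $i$ and on which the out-neighbour $a$ of $w$ is not in $\N_i$. If $i$ is a source, take tracks where the two words differ. Otherwise take any two tracks not containing $i$.

On such a track $\N_i$ has at most one node $a'$. If $S$ misses the track, then $a$ is a witness. Otherwise $S$ contains $a$ or $a'$, by (a), so one of the flanks differs from both and is a witness. This gives two witnesses although $w\in S$, contradicting (c).

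\emph{Case 2: $S$ contains no source other than possibly $i$.} Let $S^\circ$ be the set of track nodes in $S$. It is nonempty by (b), it is generated by $S^\circ\cap(\N_i+w)$, and it has the same witnesses as $S$.

Every track met by $S$ has a flank that is a witness. Indeed, if both flanks were in $\N_i$, then $i$ would be the only node of $S$ on this track. By (a) we would get $w=i$ and then $S=\{i\}$, contrary to (b).

Next, $S^\circ$ lies on a single track. Otherwise there are two witnesses, so $w\notin S$. Then $S\cap\N_i$ meets two tracks, so $i$ is a source, and all four flanks on these tracks are witnesses. This contradicts (c).

Let $\alpha$ and $\beta$ be the extreme positions of $S^\circ$, and identify the nodes of this track with their positions. We claim:
\begin{itemize}
\item[($*$)] $S^\circ$ is the interval $[\alpha,\beta]$ with at most one position removed. If $i$ is a track node, then it lies on this track, at distance $1$ or $2$ from some node of $S^\circ$.
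\end{itemize}
If $w\notin S$, then $S^\circ$ is generated by $S^\circ\cap\N_i$. This is either a single node or the pair $\{i-1,i+1\}$, and ($*$) follows.

If $w\in S$, there is only one witness, so one flank lies in $\N_i$. By symmetry, let it be $\alpha-1$. If $i$ is a source, or if $i=\alpha-2$, then $S^\circ$ misses $\N_i$. It is then an interval generated by $w$, and ($*$) holds. The remaining possibility is $i=\alpha$. Then $S^\circ$ is generated by a subset of $\{i+1,w\}$, so it consists of at most two intervals. It contains $i+1$, since otherwise it would be the single interval $\{i\}$. If two intervals were separated by more than one position, the node following the first would be a second witness. This proves ($*$).

We now choose a residue class modulo $3$ that meets $S^\circ$ and contains neither the removed position nor, if $i$ is a track node, the position of $i$. If $\beta-\alpha\ge2$, all three classes meet $[\alpha,\beta]$ and at most two are excluded. If $\beta-\alpha\le1$, no position is removed, and ($*$) provides a suitable class.

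On the positions $t\in S^\circ$ in this class, $\lceil t/3\rceil$ runs through consecutive integers. Hence one of these positions has a colour that occurs exactly once in $S^\circ$. Its two observers are not in $\N_i$, so they are witnesses. Together with a flank this gives three witnesses, contradicting (c).
\end{proof}

\begin{cor}\label{cor:main}
For all $n\ge108$,
\[
\tfrac17\sqrt{\log n}\ \le\ \mu(n)\ \le\ 12\bigl\lceil\sqrt{\log n}\,\bigr\rceil.
\]
\end{cor}

\begin{proof}
With $p=\mu(n)$, Theorem \ref{thm:lower} gives $p\ge1$ and $n\le2^{44p^2}$. For the upper bound take $h=\lceil\sqrt{\log n}\rceil$. The network without sources has $12h+3h2^h$ nodes. This number is $108$ for $h=3$, and is less than $2^{(h-1)^2}<n$ for $h\ge4$. Since $2^{h^2}\ge n$ words are available, we can add sources until there are exactly $n$ nodes.
\end{proof}

\subsection{Acyclic networks and weaker requirements}\label{sec:variants}
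The cycles in the construction cannot be avoided. The lower bound below is the familiar count of distinct columns of a binary parity-check matrix.

\begin{prop}\label{prop:dag}
If an acyclic graph on $n$ nodes is robustly identifiable from $p$ nodes, then $n\le p+2^{p+1}$. For every $n\ge20$, some acyclic graph on $n$ nodes is robustly identifiable from $4\lceil\log n\rceil$ nodes.
\end{prop}

\begin{proof}
For $u\notin\C$, let $\pi_u(x)$ be the parity of the number of paths from $u$ to $x$ in which all nodes before the last are unmeasured. Suppose that $\pi_u$ and $\pi_v$ agree on $\C$, where $u$ precedes $v$ in a topological order. Then $S:=\{x:\pi_u(x)\ne\pi_v(x)\}$ contains $u$ and misses $\C$.

A node $x\notin\{u,v\}$ lies in $S$ exactly when it has an odd number of in-neighbours in $S$. By acyclicity, $S$ is generated by $S\cap\{u,v\}$. Its only possible unique neighbour is $v$. Lemma \ref{lem:expand} now forces $S=\{u\}$, so $\N_u\subseteq\{v\}$.

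If three unmeasured nodes had the same parities on $\C$, the first of them, $u$, would therefore satisfy $\N_u=\emptyset$. Then $\{u\}$ would be an obstruction in any rewiring with an edge into $u$. Hence $n-p\le2\cdot2^p$.

For the second claim put $h=\lceil\log n\rceil$, and take $h$ groups of measured nodes, each consisting of two pairs. Give the other $n-4h$ nodes distinct binary words of length $h$. Each of them has edges to one pair in every group, selected by its word. In Lemma \ref{lem:witness} we must have $S=\{w\}$ with $w\ne i$. Then $\N_w\setminus\N_i$ contains at least two witnesses, contradicting (c).
\end{proof}

Finally, the growth in Theorem \ref{thm:lower} needs both kinds of change, and it needs identifiability for all network matrices. We use the criterion of \cite{HGB}: $(i,\N_i)$ is generically identifiable from $\C$ if and only if $\N_i$ is linked to $\C$.

\begin{prop}\label{prop:const}
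For every $n\ge8$ there are graphs on $n$ nodes that are:
\begin{itemize}
\item[(i)] identifiable from one fixed node after at most one edge is deleted;
\item[(ii)] identifiable from five fixed nodes after at most one edge is added;
\item[(iii)] generically identifiable from seven fixed nodes after any rewiring.
\end{itemize}
\end{prop}

\begin{proof}
(i) Give every unmeasured node a single edge, to the measured node. After a deletion we still have $\N_i\subseteq\C$ for all $i$, so there is no obstruction.

(ii) Take the nodes $-1,0,\dots,n-2$. The nodes $t=1,\dots,n-5$ are unmeasured and have edges to $t-2$ and $t+3$. Suppose identifiability fails, and take $i,w,S$ from Lemma \ref{lem:witness}. As no edge is deleted, $w$ is the only possible witness.

Put $\alpha=\min S$ and $\beta=\max S$. Both $\alpha-2$ and $\beta+3$ are unique neighbours, so at least one lies in $\N_i$, and $\N_i=\{i-2,i+3\}$. The first lies in $\N_i$ only if $\alpha\in\{i,i+5\}$, and the second only if $\beta\in\{i,i-5\}$. If both did, then $S=\{i\}$, contrary to (b). So one of them is $w$. Then $w\notin S$, so $S$ meets $\N_i$, and hence $\alpha=i$ or $\beta=i$.

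If $\beta=i$, then $i-2\in S$ and $i+1$ is a second witness. If $\alpha=i$, then $i+3\in S$. In that case $i+1$ is a second witness if $i+1\notin S$, and $i-1$ is one otherwise. Each case is a contradiction.

(iii) Let $\V=\{1,\dots,n\}$ and $\C=\{1,\dots,7\}$, and let each $t\ge8$ have edges to $t-1$, $t-2$, $t-5$ and $t-7$. The pairwise differences of $1,2,5,7$ are distinct, so two nodes share at most one out-neighbour. Let $U$ be the set of out-neighbours of $i$ in a rewiring. Then $i\notin U$, $|U\setminus\N_i|\le1$ and $|U|\le5$.

Suppose that $U$ is not linked to $\C$ in the rewiring. By Menger's theorem, some set $\Sigma$ with $|\Sigma|<|U|$ meets all paths from $U$ to $\C$. Let $X$ be the set of nodes reachable in the rewiring from $U\setminus\Sigma$ while avoiding $\Sigma$. It is nonempty and misses $\C$. With $\partial X$ taken in the original graph, $\Sigma$ contains $\partial X\cup(U\setminus X)$, except possibly the head of the deleted edge. Thus
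\[
|\partial X\cup(U\setminus X)|\le|U|\le5.
\]
If $|X|\ge2$, its two smallest nodes have at least seven out-neighbours in total, at most one of which is in $X$. So $|\partial X|\ge6$, a contradiction. If $X=\{t\}$, then $t\in U$, and the inequality gives $|\N_t\setminus U|\le1$. But $t\ne i$, so $|\N_t\cap U|\le2$, while $|\N_t|=4$. This is again a contradiction.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have determined the order of the number of measured nodes that the best fully excited networks need in order to remain identifiable, for all admissible network matrices, after one edge is rewired. It is $\Theta(\sqrt{\log n})$ in general and $\Theta(\log n)$ for acyclic networks, whereas a constant suffices for generic identifiability. Consequently, no graph condition can extend the guarantees of \cite{vW18,vW20} to one rewired edge while keeping the number of measured nodes bounded. The constants have not been optimized, so the lower bound is mainly of asymptotic interest. It continues to hold when several edges may be rewired, but we do not know whether it is tight in that case.

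\end{document}
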